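\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bY}{\mathbf Y}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{Four Dose Levels Suffice for Personalized Dose Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonparametric methods for personalized dose finding require doses to be assigned over a continuum, while dose-ranging trials use only a few levels. In this article, we show that a few levels can be as good as a continuum. Patients are assumed to share an unknown unimodal dose-response curve, up to a location that is linear in the covariates and an arbitrary baseline and amplitude. Three levels fail to identify the optimal dose rule, and so does any number of equally spaced levels. Four suitably spaced levels identify it, at a rate that continuous randomization cannot improve. We obtain the exact minimax rate as an explicit function of the dose levels. It is governed by how well the ratios of their gaps are approximated by fractions. The proposed estimator attains this rate, estimates every covariate effect at the root-$n$ rate, and comes with uniformly valid confidence intervals. Finally, when the curve is strongly concave, eight levels identify a completely unspecified rule over the central range of the trial.
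\end{abstract}

\section{Introduction}

A dose-ranging trial randomizes patients among a small number of dose levels. The dose that is best for a given patient varies continuously with that patient's characteristics, and it is almost never one of the levels tried. It is therefore important to know whether such a trial can reveal the optimal individualized dose rule.

Methods for continuous dose rules include outcome weighted learning \citep{chen16}, kernel weighted value search \citep{kallus,ai} and index models \citep{zhou,park}. \citet{zhu} proposed kernel assisted learning in order to make inference on the coefficients of the rule. This literature relies on the assigned dose having a positive density, which fails in every trial with finitely many arms. For such trials, one can choose among the levels tried \citep{chen18}, impose a parametric curve \citep{bretz}, or settle for bounds \citep{manski}. \citet{zhang} removed positivity under an additive structure, but they still need a continuously distributed dose.

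Without some structure, nothing can be said about an untried dose. We adopt the model that \citet{zhu} used to motivate their target and to generate their simulations:
\begin{equation}\label{model}
m(x,a)=\mu(x)+H(x)\,Q\{a-\pi(x)\}.
\end{equation}
Here $m(x,a)$ is the mean outcome at covariates $x$ and dose $a$. The baseline $\mu$ and the amplitude $H>0$ are unspecified, and $Q$ is an unknown unimodal curve with its peak at zero. Thus $\pi$ is the optimal rule. A fixed dose places different patients at different points of $Q$, so variation among patients might replace variation in the dose. The difficulty is that these points are unknown, and each patient's outcomes are distorted by an unknown $\mu(x)$ and $H(x)$.

In this article we show when the replacement works and what it costs. For linear rules, four levels are necessary for identification. Four well-chosen levels already attain the best rate available to a continuously randomized trial, without even a logarithmic loss. These four levels must be close together relative to the scale of $Q$; with five levels, that restriction is not needed. The rate does not depend on the number of covariates, and $\mu$ and $H$ need only be measurable. Equally spaced levels fail however many there are. We also treat rules with no parametric form.

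Several of the ideas have precedents. Model \eqref{model} is a shape-invariant model in the sense of \citet{lawton}. \citet{torg} and \citet{dhf} identified a continuous structural function from a discrete instrument by iterating maps, although their treatment is continuously distributed. In optics, \citet{elster} recovered a function from its differences at two lags. \citet{jr} showed that Diophantine approximation governs minimax rates in boxcar deconvolution, and our evaluation of the rate uses block counting similar to theirs. In the last two works the operator is known and linear. Here it depends on the unknown $Q$, $H$ and $\pi$, and the main new step is a rigidity inequality that reduces it to a periodic problem. Our intervals add a worst-case bias bound to a normal interval, in the spirit of \citet{donoho}.

The article is organized as follows. Section 2 gives the setting and the estimator, and Section 3 states the theory. Section 4 evaluates specific designs, and Section 5 discusses limitations. All proofs are in the appendix.

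\section{Method}

\subsection{Problem Setting}

We observe $n$ independent copies of $(X,A,Y)$. The dose $A$ takes values in a \emph{design} $\cD$ of $K$ levels, with known probabilities $p(a\mid X)$. Let $Y^*(a)$ be the potential outcome and $m(x,a)=E\{Y^*(a)\mid X=x\}$. We assume that $Y=Y^*(A)$ and that $A$ is independent of the potential outcomes given $X$. The vector $\bY\in\mathbb R^K$ with entries $Y\,1(A=a)/p(a\mid X)$ then has conditional mean $\{m(X,a)\}_{a\in\cD}$.

Model \eqref{model} is assumed on a whole interval $\mathcal A$ of doses, which may be measured on any fixed scale, such as log dose. The value of a rule $\hat\pi$ is $V(\hat\pi)=E_X[m\{X,\hat\pi(X)\}]$. Except in Theorem \ref{t4}, we choose the origin and unit of dose so that $\min\cD=0$ and $\max\cD=1$, and we take
\[
\pi(x)=\pi_\beta(x)=\beta_0+\beta_x^Tx,\qquad \beta_x=(\beta_1,\dots,\beta_d)^T .
\]
The parameters $(\beta,Q)$ range over a set $\mathcal B\times\cQ$ specified in Section 3.

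We write $\|\cdot\|$ for an $L^2$ norm, and $\|\cdot\|_s$ for the norm of the Sobolev space $W^s$ of functions with $s$ square-integrable derivatives. Put
\[
U=[-2,1],\qquad I=U+\cD=[-2,2].
\]
For a function $f$, let $\mathbf f(u)=\{f(u+a)\}_{a\in\cD}$.

\subsection{Method}

Let $v_Q(t)$ be the vector $\bQ(-t)$, centered and scaled to unit length. We call $v_Q\{\pi(x)\}$ the \emph{profile} of a patient. It is also the centered and scaled version of $E(\bY\mid X=x)$, and it is free of $\mu$ and $H$. Split the sample into three equal parts, with empirical means $\PP_1,\PP_2,\PP_3$. The first step matches profiles:
\begin{equation}\label{pilot}
(\tilde\beta,\tilde Q)=\arg\max_{\mathcal B\times\cQ}\ \PP_1\big\langle v_Q\{\pi_\beta(X)\},\bY\big\rangle .
\end{equation}
Write $\tilde\pi=\pi_{\tilde\beta}$ and $\tilde v=v_{\tilde Q}(\tilde\pi)$.

The second step linearizes the model at this estimate. Let $\cH=\mathbb R^d\times W^s(I)$. An element $h=(b,f)$ represents a change $b$ in the slopes and a change $f$ in the curve. Let $\Pi(u)$ be the projection onto the orthogonal complement of $\mathbf 1$ and $\tilde\bQ(u)$. With $u=-\tilde\pi(x)$, define
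\[
\cL h(x)=1(u\in U)\,\Pi(u)\big\{\mathbf f(u)-(b^Tx)\,\tilde\bQ'(u)\big\}.
\]
This is the part of the change that $\mu$ and $H$ cannot absorb. Let
\[
\Gamma_n(g,h)=\PP_2\big\{\hat H\,\langle\cL g,\cL h\rangle\big\}+\frac1n\langle g,h\rangle_\cH,
\qquad
\hat H=\frac{\langle\tilde v,\bY\rangle}{\langle\tilde v,\tilde\bQ(-\tilde\pi)\rangle}.
\]
The variable $\hat H$ stands in for $H(X)$ and is computed from a single patient.

To first order, $f$ moves the peak by $f'(0)$. We therefore put $\ell_0(h)=f'(0)$, and $\ell_j(h)=b_j$ for $j\ge1$. Let $g_j\in\cH$ solve $\Gamma_n(g_j,h)=\ell_j(h)$ for all $h\in\cH$, with $g_j=0$ if there is no unique solution. The proposed estimator is
\[
\hat\beta_j=\tilde\beta_j+\PP_3\langle\cL g_j,\bY\rangle,\qquad j=0,\dots,d.
\]
Let $\widehat{\rm se}_j$ be the usual standard error of this last sample mean. With the bounds $B$ and $L$ of Section 3, a $95\%$ interval is
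\begin{equation}\label{ci}
\hat\beta_j\pm\big\{1.96\,\widehat{\rm se}_j+(2B+2L+1)\,\|g_j\|_\cH/n\big\}.
\end{equation}

\subsection{Computational Details}

The element $g_j$ lies in the span of the representers of $\ell_j$ and of the coordinates of $h\mapsto\cL h(X_i)$. It is thus found from a finite linear system, as for a smoothing spline. Nothing is smoothed over the covariates. Problem \eqref{pilot} is not concave, and our theory concerns its global maximizer.

\section{Theoretical Results}

Fix an integer $s\ge4$ and constants $B\ge4$ and $\gamma>0$. Let $L$ be large enough in terms of $B$, $d$ and $s$, and let $\mathcal A=[-2B,2B]$. The design enters the rate through
\begin{equation}\label{rate}
\sigma_q=\max_{a\in\cD}\operatorname{dist}(qa,\mathbb Z),
\qquad
R_n^2=\sum_{q=1}^\infty\frac{q^2}{n\sigma_q^2+q^{2s}} .
\end{equation}
If $\sigma_q$ is small, a ripple of frequency $q$ in $Q$ looks almost the same at every level, and is confused with the baseline. The benchmark for continuous randomization is
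\[
r_n=n^{-(2s-3)/(4s)} .
\]
The terms with $q\ge n^{1/(2s)}$ show that $R_n\ge cr_n$ for every design.

\begin{assumption}\label{a1}
The covariate $X$ lies in the unit ball of $\mathbb R^d$ and has a density between $1/L$ and $L$ there. The functions $\mu$ and $H$ are measurable, with $1/L\le H\le L$. Moreover $|Y|\le L$, $\operatorname{var}(Y\mid X,A)\ge1/L$, and $p(a\mid x)\ge1/L$ for $a\in\cD$.
\end{assumption}

\begin{assumption}\label{a2}
The curve belongs to the set $\cQ$ of $Q\in W^s[-4B,4B]$ with $\|Q\|_s\le L$, $Q(0)=0$, $Q''(0)=-1$ and $yQ'(y)\le-y^2/L$ for all $y$.
\end{assumption}

\begin{assumption}\label{a3}
The coefficient belongs to the set $\mathcal B$ of $\beta$ such that $|\beta|\le B$ and the range of $\pi_\beta$ contains $[-1-1/L,\,2+1/L]$.
\end{assumption}

\begin{assumption}\label{a4}
The levels are at least $\gamma$ apart, and one of the following holds.

(a) The design contains $\theta$ and $1-\theta$ for some $0<\theta<1/2$.

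(b) $K\ge4$, and $\cQ$ is restricted to curves with $|Q'(y)+y|\le\eta$ for $|y|\le3$. Here $\eta>0$ is a small constant that depends only on $\gamma$.
\end{assumption}

\begin{assumption}\label{a5}
$\sigma_q\ge\gamma q^{-2}$ for $1\le q\le n^{1/(2s)}$.
\end{assumption}

In Assumption \ref{a2}, the equalities are normalizations and the last inequality expresses unimodality. Neither symmetry nor concavity is required. Assumption \ref{a3} places the trial in the middle third of an interval over which the optimal dose varies. Assumption \ref{a5} is mild: for almost every design of either type in Assumption \ref{a4}, it holds with some $\gamma$, by the Borel--Cantelli lemma.

Assumption \ref{a4}(b) can always be enforced by the investigator. Shrink the design by a factor $\epsilon$ and take its new span as the unit. The curve becomes $Q_\epsilon(y)=\epsilon^{-2}Q(\epsilon y)$, and $|Q_\epsilon'(y)+y|\le5\epsilon\|Q'''\|_\infty$ for $|y|\le3$. Assumptions \ref{a1}--\ref{a3} persist with larger $B$ and $L$, while $\gamma$, $\eta$ and $\sigma_q$ are unchanged. Hence one fixed $\epsilon$, independent of $n$, works for the whole class.

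\begin{theorem}[Identification]\label{t1}
(i) Suppose that $K\le3$, or that all levels are rational, as they are when equally spaced. Then two models satisfying Assumptions \ref{a1}--\ref{a3} have the same law of $(X,A,Y)$ and different optimal rules.

(ii) Under Assumptions \ref{a1}--\ref{a4}, if some level is irrational, then the law of $(X,A,Y)$ determines $\beta$ and the restriction of $Q$ to $I$.
\end{theorem}

\begin{theorem}[Estimation and inference]\label{t2}
Uniformly over models and designs satisfying Assumptions \ref{a1}--\ref{a5},
\[
\hat\beta_0-\beta_0=O_p(R_n),\qquad \hat\beta_x-\beta_x=O_p(n^{-1/2}),\qquad V(\pi)-V(\pi_{\hat\beta})=O_p(R_n^2).
\]
Each interval \eqref{ci} has coverage at least $0.95-o(1)$, again uniformly. Its length is $O_p(R_n)$ for $j=0$ and $O_p(n^{-1/2})$ for $j\ge1$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{t3}
Consider the models satisfying Assumptions \ref{a1}--\ref{a3}, with or without the restriction on $\cQ$ in Assumption \ref{a4}(b). There is $c>0$ with the following properties.

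(i) For every finite design and all estimators $\hat\beta$ and $\hat\pi$, each of the events
\[
|\hat\beta_0-\beta_0|\ge cR_n,\qquad |\hat\beta_j-\beta_j|\ge cn^{-1/2}\ \ (j\ge1),\qquad V(\pi)-V(\hat\pi)\ge cR_n^2
\]
has probability at least $1/4$ under some model.

(ii) Suppose instead that the dose is assigned in $\mathcal A$ by any mechanism whose conditional law given $X$ is at most $L$ times a fixed probability measure. Then the same holds with $r_n$ in place of $R_n$.
\end{theorem}

Thus $R_n$ is the exact minimax rate for the rule, and $R_n^2$ is the exact minimax regret. Part (ii) covers every randomization that is independent of the covariates, and every continuous assignment with a bounded conditional density. Section 4 gives four levels with $R_n\asymp r_n$.

The last theorem drops linearity. Put $\theta=2^{1/3}-1$ and $\omega=1+2^{2/3}$, and consider the eight levels
\[
\cD_8=\{0,\theta\}+\{0,1\}+\{0,\omega\}.
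\]
Let $J=[\theta,\omega+1]$, which runs from the second lowest level to the second highest.

\begin{theorem}[Unspecified rules]\label{t4}
Let $\cD=\cD_8$, and let $Q,\tilde Q$ satisfy Assumption \ref{a2} with $Q'',\tilde Q''\le-1/L$. Let $\pi,\tilde\pi$ be any measurable maps into $\mathcal A$, and suppose that $\pi(X)$ has density at least $1/L$ on $J$. Then, with norms in $L^2(P_X)$ and $C=C(s,B,L)$,
\[
\big\|(\tilde\pi-\pi)\,1(\pi\in J)\big\|\le C\,\big\|v_{\tilde Q}(\tilde\pi)-v_Q(\pi)\big\|^{1-3/(2s)} .
\]
In particular, the optimal dose is identified for almost every patient for whom it lies in $J$.

Suppose also that $Y$, $H$ and $p$ obey the bounds in Assumption \ref{a1}. Let $\pi$ belong to a class $\mathcal G$ that is compact in the supremum norm, with $\epsilon$-entropy $O(\epsilon^{-\nu})$ for some $1/s\le\nu<2$. If $(\tilde\pi,\tilde Q)$ maximizes the criterion in \eqref{pilot} over $\mathcal G$ and these curves, then the left side above is $O_p(n^{-\{1-3/(2s)\}/(2+\nu)})$.
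\end{theorem}

This includes the rules $g(\beta^Tx)$ of \citet{zhu}, even when the link $g$ is unknown.

\section{Examples of Designs}

Let $\theta_1=2^{1/3}-1$, $\theta_2=2^{2/3}-1$ and $\theta_3=(3-\sqrt5)/2$.

\begin{table}[h]
\centering
\caption{Minimax rates for the optimal dose rule.\label{tab}}
\begin{tabular}{llcc}
\toprule
Design & Approximate levels & Assumption \ref{a4} & Order of $R_n$\\
\midrule
$\{0,\theta_1,\theta_2,1\}$ & $0,\ .26,\ .59,\ 1$ & (b) & $r_n$\\
$\{0,\theta_1,\theta_2,1-\theta_1,1\}$ & $0,\ .26,\ .59,\ .74,\ 1$ & (a) & $r_n$\\
$\{0,\theta_3,1-\theta_3,1\}$ & $0,\ .38,\ .62,\ 1$ & (a) & $n^{-(s-1)/(2s+2)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor}
The designs in Table \ref{tab} satisfy Assumption \ref{a5} and have the rates shown. For the first two, this remains true if $\theta_1$ and $\theta_2$ are rounded to multiples of $1/N$, where $N\ge Cn^{3/(4s)}$ and $C$ is large enough.
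\end{corollary}

For $s=4$, the first two designs have rate $n^{-5/16}$, and the golden-section design has rate $n^{-3/10}$. Exactly irrational doses are not needed, since a mesh of order $n^{-3/16}$ is fine enough.

\section{Discussion and Conclusion}

Under a shared dose-response shape, personalized dose finding does not need continuous randomization. Four arms give the same minimax rate, together with root-$n$ inference on which covariates affect the dose. What matters is the spacing of the arms.

The results rest on model \eqref{model} and on real variation in the optimal dose. Value search with continuously randomized doses needs neither. Our comparisons concern rates, and the constants deteriorate when the design is narrow. Finite-sample performance has not been studied. The estimator uses the smoothness $s$, the bounds $B$ and $L$, and known assignment probabilities. We do not know whether the closeness requirement in Assumption \ref{a4}(b) can be removed for asymmetric four-level designs. We also do not claim that the number eight or the rate in Theorem \ref{t4} is optimal.

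\appendix

\section{Preliminary Lemmas}

Constants $c,C>0$ depend only on $s,B,L,d,\gamma$. The set $\cQ$ is compact in $C^3$, and its members take no value three times. By compactness,
\begin{equation}\label{three}
\text{the values of $Q$ at any three $\gamma$-separated points have range at least $c$.}
\end{equation}
In particular, when $K\ge3$ the centered version of $\bQ(u)$ has length at least $c$. For levels $a<a'$, unimodality shows that $Q(a-t)=Q(a'-t)$ has exactly one solution $t_{aa'}$, and that it lies in $(a,a')$.

We use the Gagliardo--Nirenberg inequality on a bounded interval:
\begin{equation}\label{gn}
\|w^{(k)}\|_\infty\le C\|w\|^{1-(2k+1)/(2s)}\,\|w\|_s^{(2k+1)/(2s)},\qquad 0\le k<s .
\end{equation}
Since $r_n\le CR_n$, it gives, for every real $n\ge1$,
\begin{equation}\label{gn1}
\|w'\|_\infty\le CR_n\big(\sqrt n\,\|w\|+\|w\|_s\big).
\end{equation}
For a $1$-periodic function $z$, norms are taken over a period, $z_q$ are the Fourier coefficients, and
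\[
\cN(z)=\max_{a\in\cD}\|z(\cdot+a)-z\|.
\]

\begin{lemma}\label{l1}
(i) Let $T$ be a fixed interval of length at least $2$, and let $z\in W^s(T)$. There is a $1$-periodic $\bar z$ with $\|\bar z\|_s\le C\|z\|_s$ and
$\|z-\bar z\|_{L^2(T)}\le C\|z(\cdot+1)-z\|_{L^2(T\cap(T-1))}$.

(ii) If $z$ is $1$-periodic, then $\sum_{q\ne0}\sigma_{|q|}^2|z_q|^2\le C\cN(z)^2$, and
$\|z'\|_\infty\le CR_n\{\sqrt n\,\cN(z)+\|z\|_s\}$ for every real $n\ge1$.
\end{lemma}

\begin{proof}
Take a smooth $\chi$ supported inside $T$ with $\sum_{j\in\mathbb Z}\chi(\cdot+j)=1$, and put $\bar z=\sum_j(\chi z)(\cdot+j)$. Then $z(u)-\bar z(u)=\sum_j\chi(u+j)\{z(u)-z(u+j)\}$, and telescoping gives (i). The first claim in (ii) follows from Parseval's identity and $|e^{2\pi iqa}-1|\ge4\operatorname{dist}(qa,\mathbb Z)$. The second follows by applying Cauchy--Schwarz to $\sum|q||z_q|$ with weights $n\sigma_{|q|}^2+q^{2s}$.
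\end{proof}

Fix $Q\in\cQ$, and let $\Pi(u)$ project onto the orthogonal complement of $\mathbf 1$ and $\bQ(u)$. Define
\[
\cE(f,\kappa)=\big\|\Pi(u)\{\mathbf f(u)+\kappa u\,\bQ'(u)\}\big\|_{L^2(U)},\qquad \cE(f)=\cE(f,0).
\]
The number $\kappa$ represents a stretching of the rule. The next lemma is the main step. It says that stretching is always visible, and that a nearly invisible change of the curve is built from nearly periodic functions.

\begin{lemma}[Rigidity]\label{l2}
Let Assumption \ref{a4} hold.

(i) $\cE(f,\kappa)\ge c|\kappa|$ for all $f\in L^2(I)$. In case (b), $c$ depends only on $\gamma$.

(ii) Every $f\in W^s(I)$ can be written as $f=\bar\alpha+\bar\lambda Q+\rho$, where $\bar\alpha$ and $\bar\lambda$ are $1$-periodic and
\[
\cN(\bar\alpha)+\cN(\bar\lambda)+\|\rho\|\le C\cE(f),\qquad \|\bar\alpha\|_s+\|\bar\lambda\|_s+\|\rho\|_s\le C\|f\|_s .
\]
\end{lemma}

\begin{proof}
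For each $u\in U$, least squares gives
\begin{equation}\label{ls}
f(u+a)+\kappa uQ'(u+a)=\alpha(u)+\lambda(u)Q(u+a)+e_a(u),\qquad a\in\cD,
\end{equation}
with $\|e\|=\cE(f,\kappa)$. If $y=u+a=u'+a'$, subtracting two such equations removes $f$:
\begin{equation}\label{overlap}
\alpha(u')-\alpha(u)+\{\lambda(u')-\lambda(u)\}Q(y)=\kappa(u'-u)Q'(y)+e_a(u)-e_{a'}(u').
\end{equation}
Choose four levels $\cD_0=\{0,\theta,\theta',1\}$, with $\theta'=1-\theta$ in case (a). For $u\in[-2,0]$ and $a\in\cD_0$, write $\alpha_a=\alpha(u+a)$ and $\lambda_a=\lambda(u+a)$. Put $\bar e=\sum_{a\in\cD_0}|e(u+a)|$, so that $\|\bar e\|\le4\cE(f,\kappa)$. In each case we prove (i), together with
\begin{equation}\label{per}
|\alpha_1-\alpha_0|+|\lambda_1-\lambda_0|\le C\bar e\qquad\text{when }\kappa=0 .
\end{equation}

\emph{Case (a).} Let $D_\delta=Q(u+1+\delta)-Q(u+1)$, and let $D'_\delta$ be its derivative in $u$. The sets $u+\cD_0$ and $u+\theta+\cD_0$ share the two points $u+1$ and $u+1-\theta'$. Taking the difference of \eqref{overlap} at these points gives the first relation below, and the others follow in the same way:
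\begin{align*}
(\lambda_\theta-\lambda_0)D_{-\theta'}&=\kappa\theta D'_{-\theta'}+O(\bar e),&
(\lambda_1-\lambda_\theta)D_{\theta}&=\kappa\theta' D'_{\theta}+O(\bar e),\\
(\lambda_{\theta'}-\lambda_0)D_{-\theta}&=\kappa\theta' D'_{-\theta}+O(\bar e),&
(\lambda_1-\lambda_{\theta'})D_{\theta'}&=\kappa\theta D'_{\theta'}+O(\bar e).
\end{align*}
By \eqref{three}, at most one of the four $|D_\delta|$ is smaller than $c$. When $\kappa=0$, one of the two rows therefore gives $\lambda_1-\lambda_0=O(\bar e)$. Equation \eqref{overlap} with $u'=y=u+1$ then gives \eqref{per}.

For general $\kappa$, the increments of $\lambda$ in each row sum to $\lambda_1-\lambda_0$. Eliminating them gives $\kappa G(u)=O(\bar e)$, where
\[
G=D_\theta D_{-\theta}D_{\theta'}D_{-\theta'}\Big(\theta\frac{D'_{-\theta'}}{D_{-\theta'}}+\theta'\frac{D'_\theta}{D_\theta}-\theta'\frac{D'_{-\theta}}{D_{-\theta}}-\theta\frac{D'_{\theta'}}{D_{\theta'}}\Big)
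\]
with the denominators cancelled. The function $D_\theta$ vanishes at a point with $u+1\in(-\theta,0)$. At that point $D'_\theta<0$ and the other three $D_\delta$ are nonzero, so $G\ne0$. By continuity and compactness, $\|G\|_{L^2[-2,0]}\ge c$. This proves (i).

\emph{Case (b).} For distinct $a,a'\in\cD_0$, apply \eqref{overlap} to the pair $u+a$, $u+a'$ at $y=u+a+a'$. This gives six linear equations in the six unknowns $\alpha_a-\alpha_0$ and $\lambda_a-\lambda_0$, $a\ne0$. We first show that the system is nonsingular for $Q_0(y)=-y^2/2$.

With nodes $y_a=a+u/2$, the homogeneous equations read
\[
2(\alpha_{a'}-\alpha_a)=(\lambda_{a'}-\lambda_a)(y_a+y_{a'})^2 .
\]
Let $l(y)=\sum_{k=0}^3l_ky^k$ interpolate the values $\lambda_a$ at the four nodes. Take any three nodes, with sum $S_1$ and sum of squares $S_2$. Summing the equations around this triangle shows that the second divided difference of $l(y)(y+S_1)$ at those nodes is zero. That is,
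\[
l_1+2l_2S_1+l_3(3S_1^2+S_2)/2=0 .
\]
As a function of the omitted node, the left side is a polynomial of degree at most two, with quadratic coefficient $l_3$. It vanishes at four points. Hence $l_3=0$, then $l_2=0$, and then $l_1=0$. So $\lambda_a$ and $\alpha_a$ do not depend on $a$, as required.

By compactness, the inverse of the system is bounded by a constant depending only on $\gamma$. For $Q_0$ and $e=0$, the solution is $\lambda_a=\lambda_0$ and $\alpha_a-\alpha_0=-\kappa a(u+a)$. Replacing $Q_0$ by $Q$ changes the coefficients by $O(\eta)$. For small $\eta$ it follows that
\[
\lambda_a-\lambda_0=O(\bar e+\eta|\kappa|),\qquad \alpha_a-\alpha_0=-\kappa a(u+a)+O(\bar e+\eta|\kappa|),
\]
with constants depending only on $\gamma$. This contains \eqref{per}. Substituting the second relation into the identity
\[
\int_{-1}^0\{\alpha(u+\theta)-\alpha(u)\}\,du=\int_{-1}^{\theta-1}\{\alpha(u+1)-\alpha(u)\}\,du
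\]
gives $|\kappa|\theta(1-\theta)/2\le C\{\cE(f,\kappa)+\eta|\kappa|\}$. This proves (i) for small $\eta$.

\emph{Proof of (ii).} Take $\kappa=0$. The space $W^s$ is an algebra, and the least squares denominators are bounded below by \eqref{three}. Hence $\|\alpha\|_s+\|\lambda\|_s\le C\|f\|_s$. By \eqref{per} and Lemma \ref{l1}(i), $\alpha$ and $\lambda$ are within $C\cE(f)$ in $L^2(U)$ of periodic functions $\bar\alpha$ and $\bar\lambda$ with the required Sobolev bounds. Then \eqref{ls} gives
\[
\|f-\bar\alpha(\cdot-a)-\bar\lambda(\cdot-a)Q\|_{L^2(U+a)}\le C\cE(f),\qquad a\in\cD .
\]
The cases $a=0$ and $a=1$ show that $\rho=f-\bar\alpha-\bar\lambda Q$ satisfies $\|\rho\|_{L^2(I)}\le C\cE(f)$. By subtraction, the function
\[
\{\bar\alpha(\cdot-a)-\bar\alpha\}+\{\bar\lambda(\cdot-a)-\bar\lambda\}Q
\]
has norm at most $C\cE(f)$ on $U+a$, an interval of length $3$. Both braces are $1$-periodic. Comparing the points $y$, $y+1$ and $y+2$ and using \eqref{three} bounds each brace by $C\cE(f)$ in $L^2$.
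\end{proof}

For the negative results we use a \emph{base model}. In it, $X$ is uniform, $\pi_0(x)=3x_1$, $Q_0(y)=-y^2/2$, $\mu=0$ and $H=1$. In this model and its perturbations, $Y$ takes the values $\pm L$. For large $L$ all means are at most $L/2$ in absolute value. The Kullback--Leibler divergence between samples with mean functions $m_0$ and $m_1$ is then at most $CnE\{(m_1-m_0)^2(X,A)\}$.

\begin{lemma}\label{l3}
Let $f$ have small enough norm in $W^s[-5B,5B]$, and let $|\mu_1|\le1$ and $1/2\le H_1\le2$. Then the mean function $\mu_1(x)+H_1(x)(Q_0+f)\{a-\pi_0(x)\}$ defines a model satisfying Assumptions \ref{a1}--\ref{a3} and the restriction in Assumption \ref{a4}(b). Its optimal rule is $\pi_0+\tau$ for a constant $\tau$ with $|\tau|\ge|f'(0)|/2$.
\end{lemma}

\begin{proof}
The function $F=Q_0+f$ has $-2\le F''\le-1/2$. Its maximizer $\tau$ thus satisfies $|f'(0)|/2\le|\tau|\le2|f'(0)|$. Take $Q(y)=\{F(y+\tau)-F(\tau)\}/|F''(\tau)|$, and absorb the two constants into $\mu$ and $H$. Then $\|Q-Q_0\|_s\le C\|f\|_s$, and all the conditions follow.
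\end{proof}

\section{Proof of Theorem \ref{t1}}

\emph{Part (i).} Suppose that all levels are multiples of $1/N$. Use Lemma \ref{l3} with $f(y)=\epsilon\sin(2\pi Ny)$ for small $\epsilon$, $H_1=1$ and $\mu_1=-f(-\pi_0)$. The means at all levels are those of the base model, but $\tau\ne0$.

For $K\le3$ it is enough to treat $\cD=\{0,a,1\}$. The vector $\mathbf f(u)$ lies in the span of $\mathbf 1$ and $\bQ_0(u)$ exactly when
\begin{equation}\label{steps}
a(2u+a)\{f(u+1)-f(u+a)\}=(1-a)(2u+1+a)\{f(u+a)-f(u)\}.
\end{equation}
Choose $u_0\in(-(1+a)/2,-a/2)$ with $u_0\ne-a$. On $[u_0,u_0+1]$, let $f$ be smooth and supported in a small neighborhood of $0$, with $f(0)=0$ and $f'(0)\ne0$. It then vanishes near $u_0$, $u_0+a$ and $u_0+1$. Extend $f$ to the right, step by step, by solving \eqref{steps} for $f(u+1)$ with $u>u_0$. Extend it to the left by solving for $f(u)$ with $u<u_0$.

Each extension meets one simple zero of its divisor, at $u=-a/2$ and $u=-(1+a)/2$ respectively. The numerator there is a fixed linear combination of finitely many values of the initial function. These values are all zero if the support is small enough, because $f(0)=0$. The quotient is then smooth, and we obtain a smooth solution of \eqref{steps} on $\mathbb R$.

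Thus $\mathbf f(u)=\alpha(u)\mathbf 1+\lambda(u)\bQ_0(u)$ with continuous $\alpha$ and $\lambda$. Multiply $f$ by a small constant, and apply Lemma \ref{l3} with $H_1=1/\{1+\lambda(-\pi_0)\}$ and $\mu_1=-\alpha(-\pi_0)H_1$. Again the means at all levels are unchanged, and $\tau\ne0$.

\emph{Part (ii).} Two models $(\beta,Q)$ and $(\tilde\beta,\tilde Q)$ with the same law have the same profiles almost everywhere, and hence everywhere by continuity. We use only this equality. The set on which coordinates $a$ and $a'$ of the profile agree is
\[
\{\pi=t_{aa'}\}=\{\tilde\pi=\tilde t_{aa'}\},
\]
a hyperplane that meets the interior of the ball. Hence $\pi=\tau+(1+\kappa)\tilde\pi$ for some $\tau$ and $\kappa$, and $t_{aa'}=\tau+(1+\kappa)\tilde t_{aa'}$ for all pairs of levels. Put $F=Q(\cdot-\tau)$, and define $\cE$ using $\tilde Q$.

In case (a), $t_{\theta'1}-t_{0\theta}=\theta'$ in both models, so $\kappa=0$. In case (b), both $t_{aa'}$ and $\tilde t_{aa'}$ are within $\eta$ of $(a+a')/2$, so $|\tau|+|\kappa|\le C\eta$. For $u=-\tilde\pi\in U$, the mean value theorem gives
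\[
Q(a-\pi)=F(u+a+\kappa u)=F(u+a)+\kappa u\tilde Q'(u+a)+O(\eta|\kappa|).
\]
The projection annihilates the left side, so $\cE(F,\kappa)\le C\eta|\kappa|$. All these constants depend only on $\gamma$. Lemma \ref{l2}(i) thus gives $\kappa=0$ for small $\eta$.

In both cases $\cE(F)=0$. An irrational level makes every $\sigma_q$ positive. By Lemmas \ref{l2}(ii) and \ref{l1}(ii), $F=\alpha+\lambda\tilde Q$ on $I$ with constant $\alpha$ and $\lambda$. Then $Q'(-\tau)=F'(0)=0$, so $\tau=0$. The normalizations give $\alpha=0$ and $\lambda=1$. \qed

\section{Proof of Theorem \ref{t2}}

We argue along an arbitrary sequence of admissible models and designs, which gives uniformity. Put
\[
\delta_n=n^{-s/(2s+1)},\qquad \epsilon_n=\delta_n^{1/4}.
\]
Since $s\ge4$, we have $\epsilon_n\delta_n\le n^{-5/9}=o(n^{-1/2})$. Throughout, $\Pi$ and $\cE$ are defined using $\tilde Q$, and expectations hold estimated functions fixed.

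\subsection{The Initial Estimator}

We use the following consequence of Theorem 3.4.1 and Lemma 3.4.2 of \citet{vw}. Consider uniformly bounded criterion functions with bracketing entropy $O(\epsilon^{-\nu})$, $\nu<2$. Suppose that at distance $\delta$ from the truth, the criterion changes by at most $C\delta$ in $L^2$ and its mean falls by at least $c\delta^2$. Then the empirical maximizer is at distance $O_p(n^{-1/(2+\nu)})$.

Let $v=v_Q(\pi)$ be the true profile. Any other profile $w$ is a unit vector orthogonal to $\mathbf 1$, so
\[
E\langle v-w,\bY\rangle=\tfrac12E\big\{H\,\langle v,\bQ(-\pi)\rangle\,|v-w|^2\big\}\ge c\|v-w\|^2 .
\]
The vector $\bY$ is bounded, and profiles are Lipschitz in $(\pi,Q)$ for the supremum norm. A ball of $W^s$ has entropy $O(\epsilon^{-1/s})$ in that norm \citep{bs}. Therefore
\begin{equation}\label{prof}
\|\tilde v-v\|=O_p(\delta_n).
\end{equation}

Define
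\[
\tau=\beta_0-\tilde\beta_0,\qquad b_*=\beta_x-\tilde\beta_x,\qquad f_*=Q(\cdot-\tau)-\tilde Q,\qquad h_*=(b_*,f_*).
\]
Note that $\|h_*\|_\cH\le2B+2L$. Parameters and designs range over compact sets. Any limiting design satisfies Assumption \ref{a4} and has $\sigma_q>0$ for all $q$, so it has an irrational level. By the proof of Theorem \ref{t1}(ii) and a subsequence argument, \eqref{prof} implies $|b_*|+\|f_*\|_{C^1(I)}=o_p(1)$.

For $u=-\tilde\pi(x)\in U$, a Taylor expansion in $b_*^Tx$ gives
\begin{equation}\label{lin}
\Pi(u)\bQ\{-\pi(x)\}=\cL h_*(x)+O\big\{|b_*|\,(|b_*|+\|f_*'\|_\infty)\big\}.
\end{equation}
The left side is at most $C|v-\tilde v|$ in length.

\subsection{Stability}

We claim that every $h=(b,f)\in\cH$ satisfies
\begin{equation}\label{coer}
|b|+\cE(f)\le C\|\cL h\| .
\end{equation}
By Assumption \ref{a1} we may take $X$ to be uniform. Write $b=\kappa\tilde\beta_x+b_\perp$ with $b_\perp\perp\tilde\beta_x$. By Assumption \ref{a3}, $u=-\tilde\pi(X)$ has density at least $c$ on $U$. Given $u\in U$, the variable $b_\perp^TX$ has mean zero and variance at least $c|b_\perp|^2$. Hence
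\[
\|\cL h\|^2\ge c\big\{\cE(f+\kappa\tilde\beta_0\tilde Q',\kappa)^2+|b_\perp|^2\,\cE(\tilde Q')^2\big\}.
\]
The first term controls $\kappa^2$ by Lemma \ref{l2}(i). At $u=-\tilde t_{01}$ we have $\tilde Q(u)=\tilde Q(u+1)$ but $\tilde Q'(u)>0>\tilde Q'(u+1)$. So $\Pi(u)\tilde\bQ'(u)\ne0$ there, and compactness gives $\cE(\tilde Q')\ge c$. This bounds $|b|$. Finally, $\cE(f)\le C(\|\cL h\|+|b|)$, which proves \eqref{coer}.

By \eqref{prof} and \eqref{lin}, $\|\cL h_*\|\le O_p(\delta_n)+o_p(1)|b_*|$. Thus \eqref{coer} gives
\begin{equation}\label{small}
|b_*|+\cE(f_*)+\|\cL h_*\|=O_p(\delta_n).
\end{equation}
Apply Lemma \ref{l2}(ii) to $f_*$, and let $z$ be either periodic part. Split its Fourier series at $M=\delta_n^{-1/(s+2)}$, which is at most $n^{1/(2s)}$. Assumption \ref{a5} and Lemma \ref{l1}(ii) give
\[
\|z-z_0\|\le CM^2\cN(z)+CM^{-s}=O_p(\delta_n^{s/(s+2)}).
\]
So $f_*=\alpha+\lambda\tilde Q+w$ with constant $\alpha$ and $\lambda$, where $\|w\|=O_p(\delta_n^{s/(s+2)})$ and $\|w\|_s\le C$. By \eqref{gn} and $(s-5/2)/(s+2)\ge1/4$, we get $\|w\|_{C^2}=O_p(\epsilon_n)$.

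Now $Q'(-\tau)=f_*'(0)=w'(0)$, so $\tau=O_p(\epsilon_n)$. The normalizations show that $f_*(0)$ and $f_*''(0)$ are $O(|\tau|)$. Hence $\alpha$ and $\lambda$ are $O_p(\epsilon_n)$, and
\begin{equation}\label{c2}
|\tau|+\|f_*\|_{C^2(I)}=O_p(\epsilon_n).
\end{equation}

\subsection{The Correction Step}

Give $\cH$ the inner product
\[
\langle g,h\rangle_n=E\{H\langle\cL g,\cL h\rangle\}+n^{-1}\langle g,h\rangle_\cH .
\]
By \eqref{small}, $\|h_*\|_n=O_p(\delta_n)$. Apply \eqref{gn} with $k=0$ to $u\mapsto\Pi(u)\mathbf f(u)$ and use \eqref{coer}. This gives
\begin{equation}\label{lev}
\sup_x|\cL h(x)|\le Cn^{1/(4s)}\|h\|_n .
\end{equation}
For an orthonormal basis $(\phi_k)$, it follows that $\sum_k|\cL\phi_k(x)|^2\le Cn^{1/(2s)}$. Since $\hat H$ is bounded,
\[
\sum_{k,l}\operatorname{var}\big\{\PP_2\big(\hat H\langle\cL\phi_k,\cL\phi_l\rangle\big)\big\}\le Cn^{1/s-1}\le C\epsilon_n^2 .
\]
This bounds the random part of $\Gamma_n$ in Hilbert--Schmidt norm. By \eqref{small} and \eqref{c2}, $E(\hat H\mid X)=H\{1+O_p(\epsilon_n)\}$ uniformly on $\{-\tilde\pi\in U\}$. Therefore, uniformly in $g$ and $h$,
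\begin{equation}\label{gram}
|\Gamma_n(g,h)-\langle g,h\rangle_n|\le O_p(\epsilon_n)\|g\|_n\|h\|_n .
\end{equation}
With probability tending to one, $g_j$ thus exists uniquely, and $\|g_j\|_n$ is within a factor $2$ of $\sup_h|\ell_j(h)|/\|h\|_n$.

For $j\ge1$, this supremum is at most $C$ by \eqref{coer}. For $j=0$, recall that $\tilde Q(0)=\tilde Q'(0)=0$. Lemmas \ref{l2}(ii) and \ref{l1}(ii), with \eqref{gn1} and \eqref{coer}, give
\[
|f'(0)|=|\bar\alpha'(0)+\rho'(0)|\le CR_n\{\sqrt n\,\cE(f)+\|f\|_s\}\le C\sqrt nR_n\|h\|_n .
\]
Fix $j$, and write $g=g_j$ and $\Delta_n=n^{-1/2}\|g\|_n$. We have shown that $\Delta_n=O_p(R_n)$ for $j=0$, and $\Delta_n=O_p(n^{-1/2})$ for $j\ge1$.

For $j\ge1$, $\beta_j-\tilde\beta_j=\ell_j(h_*)$. For $j=0$, $\ell_0(h_*)=Q'(-\tau)=\tau+O(\tau^2)$. In that case $|\tau|\le L|\ell_0(h_*)|=O_p(\delta_n\|g\|_n)$, so \eqref{c2} gives $\tau^2=O_p(\epsilon_n\delta_n\|g\|_n)=o_p(\Delta_n)$. In both cases, by \eqref{gram},
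\[
\beta_j-\tilde\beta_j=\Gamma_n(g,h_*)+o_p(\Delta_n)=\langle g,h_*\rangle_n+o_p(\Delta_n).
\]
Let $\xi=\langle\cL g,\bY\rangle$. By \eqref{lin}, \eqref{small} and \eqref{c2},
\[
E\xi=E\{H\langle\cL g,\cL h_*\rangle\}+o_p(\Delta_n).
\]
Subtracting, we obtain
\begin{equation}\label{exp}
\hat\beta_j-\beta_j=(\PP_3\xi-E\xi)-n^{-1}\langle g,h_*\rangle_\cH+o_p(\Delta_n).
\end{equation}
The first term is $O_p(\Delta_n)$, because $g$ is independent of the third part of the sample. The second is at most $(2B+2L)\|g\|_\cH/n\le C\Delta_n$. This proves the rates and the bounds on the interval lengths. The regret bound follows from
\begin{equation}\label{reg}
V(\pi)-V(\hat\pi)=-E_X\{HQ(\hat\pi-\pi)\}\asymp\|\hat\pi-\pi\|^2,
\end{equation}
which holds for every rule with values in $\mathcal A$. The rule $\pi_{\hat\beta}$ has its values in $\mathcal A$ with probability tending to one.

\subsection{Coverage}

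Condition on the first two parts of the sample, and let $\varsigma^2=\operatorname{var}(\xi)$. The variance bound in Assumption \ref{a1} gives $\|g\|_n^2\le C\varsigma^2+\|g\|_\cH^2/n$. After the second term of \eqref{exp} is accounted for, the interval retains a half-width of at least $1.96\,\widehat{\rm se}_j+\|g\|_\cH/n$. Fix a small $\zeta>0$.

If $\varsigma\ge\zeta\|g\|_n$, then $|\xi|\le Cn^{1/(4s)}\varsigma/\zeta$ by \eqref{lev}. By the Berry--Esseen and Chebyshev inequalities, $(\PP_3\xi-E\xi)/\widehat{\rm se}_j$ is asymptotically standard normal. The remainder in \eqref{exp} is $o_p(\widehat{\rm se}_j)$.

If $\varsigma<\zeta\|g\|_n$, then $\|g\|_\cH/n\ge\Delta_n/2$. By Chebyshev's inequality, the first term of \eqref{exp} exceeds $\Delta_n/4$ with conditional probability at most $C\zeta^2$. Choosing $\zeta$ with $C\zeta^2\le0.05$ completes the proof. \qed

\section{Proof of Theorem \ref{t3}}

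If two samples have Kullback--Leibler divergence at most $1/2$, Pinsker's inequality shows that every test errs with probability at least $1/4$ under one of them. By \eqref{reg}, it therefore suffices to find such a pair of models whose rules differ by the stated amount. We always compare with the base model, and $\epsilon$ denotes a small constant.

For (i), take
\[
f(y)=\sum_{q\ge1}w_q\sin(2\pi qy),\qquad w_q=\frac{\epsilon q}{R_n(n\sigma_q^2+q^{2s})}.
\]
Then $\sum_q(n\sigma_q^2+q^{2s})w_q^2=\epsilon^2$ and $f'(0)=2\pi\epsilon R_n$. Lemma \ref{l3}, with $H_1=1$ and $\mu_1=-f(-\pi_0)$, gives a model whose rule is shifted by at least $\epsilon R_n$. Its mean at level $a$ differs from that of the base model by $f(a-\pi_0)-f(-\pi_0)$. Since $\pi_0(X)$ has a bounded density, the divergence is at most $Cn\sum_q\sigma_q^2w_q^2\le C\epsilon^2$. The constant may depend on $K$, which is at most $L$ by Assumption \ref{a1}.

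For (ii), let $\psi$ be smooth with compact support and $\psi'(0)=1$. Take $f(y)=\epsilon t^{s-1/2}\psi(y/t)$ with $t=n^{-1/(2s)}$, and take $\mu_1=0$ and $H_1=1$. Then $\|f\|_s\le C\epsilon$ and $f'(0)=\epsilon r_n$. The condition on the assignment implies that $A-\pi_0(X)$ has a bounded density. So the divergence is at most $Cn\|f\|^2\le C\epsilon^2$.

For the slopes, in both parts, replace $\pi_0$ by $\pi_0+\epsilon n^{-1/2}x_j$. \qed

\section{Proof of Theorem \ref{t4}}

We may assume that the distance between the profiles is at most $1$. Let $\delta\in(0,1]$ be any upper bound on it.

\emph{Four levels locate a patient.} Let $S=\{a_1<a_2<a_3<a_4\}\subset\cD_8$, and put
\[
G_1(t)=Q(a_2-t)-Q(a_1-t),\qquad G_2(t)=Q(a_3-t)-Q(a_4-t).
\]
By strong concavity, $G_1'\ge c$ and $G_2'\le-c$. Both functions are at least $c$ on $[a_2,a_3]$. On the interval where both are nonnegative, $T_Q=G_1/(G_1+G_2)$ is therefore a $W^s$ bijection onto $[0,1]$, with derivative between $c$ and $C$. Define $\phi_S=T_{\tilde Q}^{-1}\circ T_Q$ on $[a_2,a_3]$. Then $\|\phi_S\|_s\le C$ and $\phi_S'\ge c$. For $t\in[a_2,a_3]$ and $\lambda\ge c$,
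\begin{equation}\label{match}
\max_{a\in S}|\tilde Q(a-t')-\alpha-\lambda Q(a-t)|\le\epsilon\quad\Longrightarrow\quad|t'-\phi_S(t)|\le C\epsilon .
\end{equation}
Indeed, for small $\epsilon$ both $\tilde G_1(t')$ and $\tilde G_2(t')$ are positive, and $|T_{\tilde Q}(t')-T_Q(t)|\le C\epsilon$. For other $\epsilon$, the claim follows from boundedness.

Let $\phi=\phi_S$, where $S$ consists of the two lowest and two highest levels. Its domain is $J$. By \eqref{match},
\begin{equation}\label{phi}
\|\{\tilde\pi-\phi(\pi)\}1(\pi\in J)\|\le C\delta .
\end{equation}
The density bound then gives $\|v_{\tilde Q}\circ\phi-v_Q\|_{L^2(J)}\le C\delta$. Matching means and lengths, we can write
\begin{equation}\label{aff}
\tilde Q\{a-\phi(t)\}=\alpha(t)+\lambda(t)Q(a-t)+e_a(t),\qquad t\in J,\ a\in\cD_8 .
\end{equation}
Here $\lambda\ge c$, $\|e\|\le C\delta$, and $\alpha$, $\lambda$ and $e$ are bounded in $W^s(J)$.

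\emph{Near invariance.} For $\Delta\in\{1,\theta,\omega\}$, let $S_\Delta$ be the four levels whose sums do not use $\Delta$, so that $S_\Delta+\Delta\subset\cD_8$. The middle intervals of these sets are
\[
J_1=[\theta,\omega],\qquad J_\theta=[1,\omega],\qquad J_\omega=[\theta,1].
\]
Both $J_\Delta$ and $J_\Delta+\Delta$ lie in $J$. For $t\in J_\Delta$ and $a\in S_\Delta$, use \eqref{aff} at $(a,t)$ and at $(a+\Delta,t+\Delta)$. Both equations involve the same values $Q(a-t)$. By \eqref{match}, $\phi(t)$ and $\phi(t+\Delta)-\Delta$ differ by at most $C\{|e(t)|+|e(t+\Delta)|\}$. Subtracting the two equations and using \eqref{three} gives the same bound for the increments of $\alpha$ and $\lambda$. With $\psi(t)=\phi(t)-t$, each $z\in\{\psi,\alpha\}$ thus satisfies
\[
\|z(\cdot+\Delta)-z\|_{L^2(J_\Delta)}\le C\delta,\qquad\Delta\in\{1,\theta,\omega\}.
\]

By Lemma \ref{l1}(i), $z$ is within $C\delta$ in $L^2(J)$ of a periodic function $\bar z$. The bound for $\Delta=\theta$ holds over a full period, since $J_\theta$ has length greater than $1$. It transfers the bound for $\Delta=\omega$ from $[\theta,1]$ to $[0,1-\theta]$, and these two intervals cover a period. Hence $\cN(\bar z)\le C\delta$.

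\emph{Conclusion.} The design $\cD_8$ contains $\theta_1$ and $2+\theta_2$, so $R_n\le Cr_n$ by Corollary \ref{cor}. Apply Lemma \ref{l1}(ii) to $\bar z$, and apply \eqref{gn1} to $z-\bar z$ and to $e$, all with $n=\delta^{-2}$. This gives
\[
\|\psi'\|_\infty+\|\alpha'\|_\infty+\|e'\|_\infty\le C\delta^{1-3/(2s)} .
\]
Differentiate \eqref{aff} with $a=\omega$ at $t=\omega$. Since $Q(0)=Q'(0)=0$,
\[
-\tilde Q'\{-\psi(\omega)\}\,\phi'(\omega)=\alpha'(\omega)+e_\omega'(\omega).
\]
So $|\psi(\omega)|$, and hence $\|\psi\|_\infty$, is at most $C\delta^{1-3/(2s)}$. With \eqref{phi}, this proves the inequality. For the last statement, the argument for \eqref{prof} applies with entropy exponent $\nu$. It gives a profile error of $O_p(n^{-1/(2+\nu)})$. \qed

\section{Proof of Corollary \ref{cor}}

If $1,\vartheta_1,\dots,\vartheta_k$ form a basis of a real number field over $\mathbb Q$, then $\max_i\operatorname{dist}(q\vartheta_i,\mathbb Z)\ge cq^{-1/k}$ for all $q\ge1$ \citep[Chapter II]{schmidt}. This maximum equals $\sigma_q$ if we take $\vartheta=(\theta_1,\theta_2)$ for the first two designs and $\vartheta=\theta_3$ for the third. Rounding changes $\sigma_q$ by at most $q/N$, so the bound persists for $q\le2n^{1/(2s)}$. Assumption \ref{a5} follows.

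The points $q\vartheta$ with $0\le q<2M$ are $cM^{-1/k}$-separated in the $k$-dimensional torus. By a volume comparison, the $j$th smallest $\sigma_q$ in the block $M\le q<2M$ is at least $c(j/M)^{1/k}$.

For $k=2$ and $M\le n^{1/(2s)}$, this block contributes to $R_n^2$ at most
\[
CM^2\sum_{j\le M}\frac1{nj/M+M^{2s}}\le\frac{CM^3}{n}\log\Big(1+\frac n{M^{2s}}\Big).
\]
The sum over dyadic $M\le n^{1/(2s)}$ is $O(r_n^2)$. The remaining terms contribute at most $\sum_{q>n^{1/(2s)}}q^{2-2s}=O(r_n^2)$. The reverse bound holds for every design.

For $k=1$, the block contributes at most
\[
CM^2\sum_{j\ge1}\frac1{nj^2/M^2+M^{2s}}\le C\min\Big(\frac{M^4}n,\ \frac{M^{3-s}}{\sqrt n}\Big).
\]
Since $s\ge4$, the dyadic sum is dominated by $M\asymp n^{1/(2s+2)}$, and it is $O(n^{-(s-1)/(s+1)})$. Conversely, a Fibonacci number $q\asymp n^{1/(2s+2)}$ has $\sigma_q\le1/q$, so its single term in \eqref{rate} is of that order. \qed

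\end{document}
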